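# A cube-root law for quadratic forms of widely orthant-dependent random variables, with an application to nearest neighbor regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a widely orthant-dependent (WOD) random vector with dominating coefficient $g$, whose coordinates are sub-Gaussian with variance proxy $\sigma^2$. Let $A$ be a matrix with nonnegative entries and stable rank $M$. We prove that, with an absolute constant $C$,
$$P\big(|AX|^2\ge(1+\delta)\sigma^2\|A\|_F^2\big)\le 2g\exp\Big\{-\frac{M\delta^3}{9(1+C\delta)^2}\Big\},\qquad \delta>0 .$$
For independent variables the exponent is quadratic in small $\delta$. Here both the cube and the constant $9$ are optimal as $\delta\to0$, even for negatively orthant dependent Rademacher variables. As an application, we find the worst-case order, in the sense of complete convergence, by which the integrated squared error of the equispaced nearest neighbor regression estimator can exceed its mean under independence. The dominating coefficients may grow polynomially, and the optimality statement assumes that the integrated squared bias is at most of the order of the variance. With $k=\lfloor n^\gamma\rfloor$ neighbors, the relative excess is of order $(k\log n/n)^{1/3}$ for $1/4\le\gamma<1$ under a moment condition, and of order $k(\log n/n)^{1/2}$ for $0<\gamma<1/4$ and bounded errors.

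**Keywords** Widely orthant-dependent random variables · Quadratic form · Hanson–Wright inequality · Complete convergence · Nonparametric regression model · Integrated squared error

**Mathematics Subject Classification (2020)** 60E15 · 60F10 · 60F15 · 62G08

## 1 Introduction

The theory of linear smoothers rests on inequalities for weighted sums, and much work has gone into proving these without independence. One of the weakest assumptions in use is due to Wang et al. (2013). We state it for finite vectors.

**Definition 1.1** A random vector $X=(X_1,\dots,X_n)$ is *widely orthant dependent* (WOD) with dominating coefficient $g\ge1$ if, for all real $x_1,\dots,x_n$,
$$P\Big(\bigcap_{i}\{X_i>x_i\}\Big)\le g\prod_{i}P(X_i>x_i),\qquad P\Big(\bigcap_{i}\{X_i\le x_i\}\Big)\le g\prod_{i}P(X_i\le x_i).$$
An array is *row-wise WOD* with coefficients $g(n)$ if its $n$th row is WOD with coefficient $g(n)$.

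The case $g=1$ is negative orthant dependence (NOD). It includes independence and negative association (NA); see Joag-Dev and Proschan (1983). Bounded coefficients give the extended negative dependence of Liu (2009).

Wang et al. (2014) proved Marcinkiewicz–Zygmund and Rosenthal type inequalities for WOD variables. They deduced the complete consistency of weighted regression estimators at a fixed point, with nearest neighbor weights as their example. Related results are due to Shen (2013), He (2019), Chen et al. (2023) and Zhu et al. (2024). The common message of this work is that, when $g(n)$ grows slowly, a weighted sum of WOD variables behaves much like an independent one.

The error of the whole fitted curve is a quadratic form in the noise, and for such forms the independent theory is much finer. An average of $M$ squared local sums exceeds its mean by a relative amount of order $M^{-1/2}$. See Hanson and Wright (1971), Laurent and Massart (2000) and, for sharp constants, Skórski (2026). Hall (1984) proved central limit theorems on this scale for the integrated squared error of kernel regression estimators.

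The closest result for dependent variables is that of Hsu et al. (2012), recalled in Theorem 3.1. It requires a sub-Gaussian bound in every direction. The extensions by Spokoiny (2013), Adamczak (2015) and Zajkowski (2018) also use hypotheses that do not single out the orthants. WOD gives the sharp sub-Gaussian bound only in directions whose coordinates have one sign. Splitting a general direction by signs doubles the variance proxy, and so loses even the leading term of the quadratic form.

We therefore ask by how much the total squared error of a smoother with nonnegative weights can exceed its value under independence when the errors are WOD. To our knowledge this has not been studied, even for NOD errors.

For sub-Gaussian variables, the leading term survives, but the relative excess is of order $((1+\log g)/M)^{1/3}$ when this quantity is small. Theorem 3.2 gives the upper bound for every nonnegative matrix. Theorem 3.3 shows that long block sums of Rademacher variables attain it, including its constant. The effect occurs for NOD block sums and cannot occur for NA ones. Theorems 4.1 and 4.2 treat the nearest neighbor estimator, for which the answer changes at $n^{1/4}$ neighbors.

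The upper bound uses the method of mixtures, as in Hsu et al. (2012), together with the variational (PAC-Bayesian) argument of Catoni (2007); see also Zhivotovskiy (2024). The new ingredients are a Poisson mixing law, which stays inside the positive orthant, and a pair of reciprocal tilts, which cancels the linear term between the two orthants.

**Definition 1.2** An array $\{\varepsilon_{ni}\}$ is *stochastically dominated* by a random variable $\Xi$ if $P(|\varepsilon_{ni}|>x)\le CP(|\Xi|>x)$ for some constant $C$ and all $x\ge0$, $n$ and $i$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf 1$ for the vector of ones. The stable rank of a matrix $A\neq0$ is $\|A\|_F^2/\|A\|^2$. A Rademacher variable is uniform on $\{-1,1\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

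Section 2 contains the basic inequalities and the extremal construction. Section 3 proves the cube-root law, and Sect. 4 applies it to regression.

## 2 Inequalities and a construction for WOD random variables

### 2.1 Inequalities

The first lemma is from Wang et al. (2013); see also Lemma 2.1 of Wang et al. (2014).

**Lemma 2.1** *Let $X$ be WOD with coefficient $g$, and let $\varphi_1,\dots,\varphi_n$ be all nondecreasing or all nonincreasing. Then $(\varphi_i(X_i))_{i\le n}$ is WOD with coefficient $g$. If the $\varphi_i$ are also nonnegative, then $E\prod_i\varphi_i(X_i)\le g\prod_iE\varphi_i(X_i)$.*

For the next lemma, let $u_1,\dots,u_m\in\mathbb R^n$ be unit vectors with nonnegative entries. Let $\mu_1,\dots,\mu_m>0$ have sum one, and let $M>0$ satisfy
$$\Big\|\sum_l\mu_lu_lu_l^{T}\Big\|\le\frac1M.\tag{1}$$
Put $Z_l=\langle u_l,X\rangle$ and $V=\sum_l\mu_lZ_l^2$. For $\delta,s>0$, set
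$$a=s\sqrt{1+\delta},\qquad \Delta=\cosh a-e^{s^2/2},\qquad q=\frac{\Delta}{s^2\cosh 2a}.\tag{2}$$

**Lemma 2.2** *Let $X$ be WOD with coefficient $g$. Suppose that $\log Ee^{tX_i}\le t^2/2+\psi(|t|)$ for all $i$ and all real $t$, where $\psi\ge0$ is nondecreasing. Assume that $\Delta>0$.*

(i) *If $\psi=0$, then $P(V\ge1+\delta)\le2g\,e^{-Mq\Delta/2}$.*

(ii) *In general,*
$$P\Big(V\ge1+\delta,\ \max_l|Z_l|\le\frac1{\sinh a}\Big)\le2g\,e^{-Mq\Delta/2+\Psi}.$$
*Here $\Psi=\sum_iE\psi\big(s\sum_lN_l^*u_{li}\big)$, and the $N_l^*$ are independent Poisson variables with means $3qM\mu_l$.*

*Proof* We may assume $\Psi<\infty$. For $N\in\{0,1,\dots\}^m$, put
$$\tau=s\sum_lN_lu_l,\qquad \Lambda(\tau)=\frac{|\tau|^2}2+\sum_i\psi(\tau_i).$$
Under the law $\pi$, let the $N_l$ be independent Poisson variables with means $qMe^{s^2/2}\mu_l$. Define the following functions of $X$:
$$L_\pm=E_\pi\exp\{\pm\langle\tau,X\rangle-\Lambda(\tau)\}.$$
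All entries of $\tau$ are nonnegative, so Lemma 2.1 and Fubini's theorem give $EL_\pm\le g$.

Fix a realization of $X$ and a vector $w\in(0,\infty)^m$. Under the law $\rho$, let the $N_l$ be independent Poisson variables with means $qMw_l\mu_l$. By Jensen's inequality,
$$\log L_\pm\ge E_\rho\big[\pm\langle\tau,X\rangle-\Lambda(\tau)\big]-\mathrm{KL}(\rho\,\|\,\pi),$$
where
$$\mathrm{KL}(\rho\,\|\,\pi)=qM\sum_l\mu_l\Big(w_l\log w_l-\frac{s^2}2w_l-w_l+e^{s^2/2}\Big).$$
Condition (1) implies $|\sum_l\mu_lw_lu_l|^2\le M^{-1}\sum_l\mu_lw_l^2$. Hence
$$E_\rho|\tau|^2=s^2qM\sum_l\mu_lw_l+s^2q^2M^2\Big|\sum_l\mu_lw_lu_l\Big|^2\le s^2qM\sum_l\mu_l(w_l+qw_l^2).$$
Combining these formulas, we obtain
$$\frac{\log L_\pm+E_\rho\sum_i\psi(\tau_i)}{qM}\ge\sum_l\mu_l\Big(\pm sw_lZ_l-w_l\log w_l+w_l-\frac{s^2q}2w_l^2\Big)-e^{s^2/2}.\tag{3}$$

Suppose now that $V\ge1+\delta$. Put $y_l=Z_l\sinh a/\sqrt V$, so that $\sum_l\mu_ly_l^2=\sinh^2a$. In the inequality for $L_\pm$, choose
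$$w_l^\pm=\sqrt{1+y_l^2}\pm y_l=\exp(\pm\operatorname{arsinh}y_l).$$
The average of the two right-hand sides of (3) is then
$$s\sqrt V\sinh a-\sum_l\mu_l\chi(y_l^2)-\frac{s^2q}2(1+2\sinh^2a)-e^{s^2/2},\tag{4}$$
where $\chi(z)=\sqrt z\operatorname{arsinh}\sqrt z-\sqrt{1+z}$.

The derivative $\chi'(z)=\operatorname{arsinh}(\sqrt z)/(2\sqrt z)$ is decreasing, so $\chi$ is concave. Thus
$$\sum_l\mu_l\chi(y_l^2)\le\chi(\sinh^2a)=a\sinh a-\cosh a.$$
Since $s\sqrt V\ge a$, the expression (4) is at least $\Delta-\frac12s^2q\cosh2a=\Delta/2$.

If $\psi=0$, it follows that $\max(L_+,L_-)\ge e^{Mq\Delta/2}$, and Markov's inequality proves (i).

On the event in (ii) we have $|y_l|\le1$, so $w_l^\pm<3$. Poisson laws increase stochastically with their mean, and therefore $E_\rho\sum_i\psi(\tau_i)\le\Psi$ for both choices of $w$. This gives $\max(L_+,L_-)\ge e^{Mq\Delta/2-\Psi}$, and (ii) follows. □

We shall mostly take $s^2=2\delta$. Taylor's formula then gives, as $\delta\to0$,
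$$\Delta=\frac23\delta^2(1+O(\delta)),\qquad q=\frac\delta3(1+O(\delta)),\qquad\frac{q\Delta}2=\frac{\delta^3}9(1+O(\delta)).\tag{5}$$

The next bound is better for short sums of bounded variables.

**Lemma 2.3** *Let $X$ be WOD with coefficient $g$, with $EX_i=0$ and $|X_i|\le L$. Let $B\ne0$ be a symmetric matrix with nonnegative entries. Then, for $h>0$,*
$$P\Big(X^TBX\ge\sum_iB_{ii}EX_i^2+6L^2|B\mathbf 1|\sqrt{2h}\Big)\le2ge^{-h}.$$

*Proof* Take $L=1$ and put $\Gamma=|B\mathbf 1|$. Let $X^*$ have independent coordinates with the same marginals as $X$. Consider
$$U(x)=\sum_{i,j}B_{ij}(1+x_i)(1+x_j)=x^TBx+2\langle B\mathbf 1,x\rangle+\mathbf 1^TB\mathbf 1.$$
For $\lambda>0$, the function $e^{\lambda U}$ is a power series with nonnegative coefficients in the nonnegative variables $1+x_i$. Lemma 2.1 therefore gives $Ee^{\lambda U(X)}\le gEe^{\lambda U(X^*)}$.

Changing $x_i$ within $[-1,1]$ changes $U$ by at most $8(B\mathbf 1)_i$. By the bounded differences bound of McDiarmid (1989),
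$$Ee^{\lambda(U(X^*)-EU(X^*))}\le e^{8\lambda^2\Gamma^2}.$$
Hence $P(U(X)-EU(X^*)\ge4\Gamma\sqrt{2h})\le ge^{-h}$. Lemma 2.1 and Hoeffding's lemma also give $P(-\langle B\mathbf 1,X\rangle\ge\Gamma\sqrt{2h})\le ge^{-h}$. Since $EU(X^*)=\sum_iB_{ii}EX_i^2+\mathbf 1^TB\mathbf 1$, the result follows. □

### 2.2 An extremal construction

For a law $\nu$ on $\{-1,1\}^n$ and a set $J$ of indices, write
$$R_\nu(J)=E_\nu\prod_{i\in J}(1+X_i)=2^{|J|}\nu(X_i=1\text{ for all }i\in J).$$
If $\nu$ is invariant under $x\mapsto-x$, then its marginals are Rademacher, and it is WOD with coefficient $g$ exactly when $R_\nu(J)\le g$ for all $J$.

We use blocks whose normalized sums are close to $\pm\sqrt{1+\delta}$. The excess variance $\delta$ raises orthant probabilities. It is offset partly by the negative fourth cumulant of a two-point law, and partly by balancing the signs of the blocks.

Let $k$ be large and $0<\delta\le1$. Let $D$ take values in $\{d,d+2\}$, where $d\equiv k\pmod 2$ and $d\le\sqrt{k(1+\delta)}<d+2$, with probabilities chosen so that $ED^2=k(1+\delta)$. Given $D$, let $\xi$ be uniform on the vectors in $\{-1,1\}^k$ with sum $D$. Define $\alpha_j$ and $\beta_j$ by
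$$\alpha_j\pm\beta_j=E\prod_{i=1}^j(1\pm\xi_i),\qquad0\le j\le k.$$
Sampling without replacement gives
$$E\Big[\prod_{i=1}^j(1\pm\xi_i)\,\Big|\,D\Big]=\prod_{i=0}^{j-1}\Big(1+\frac{\pm D-i}{k-i}\Big)_+.\tag{6}$$
In particular, $0\le\beta_j\le\alpha_j$.

**Lemma 2.4** *For every $\epsilon\in(0,1)$ there are positive constants $k_0,\delta_0,C_\epsilon$ such that, for $k\ge k_0$, $0<\delta\le\delta_0$ and $0\le j\le k$,*
$$\alpha_j\le1+\binom j2\frac\delta{k-1},\qquad\alpha_j-1\le\theta\beta_j,\tag{7}$$
*where*
$$\theta=(1+\epsilon)\frac{\sqrt2}3\delta^{3/2}+C_\epsilon\frac\delta{\sqrt k}<1.$$

*Proof* Put $t=j/\sqrt k$ and $\zeta=\delta+k^{-1/2}$, so that $D/\sqrt k=1+O(\zeta)$. Let $m_r=E[\xi_1\cdots\xi_r\mid D]$. Multiplying $\xi_1\cdots\xi_r$ by $D=\sum_i\xi_i$ gives the classical Krawtchouk recurrence
$$(k-r)m_{r+1}=Dm_r-rm_{r-1}.$$
Thus $m_1=D/k$ and $m_2=(D^2-k)/(k(k-1))=O(\zeta/k)$. Two more steps give $m_3=-(2+O(\zeta))k^{-3/2}$ and then $m_4$. We record that
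$$Em_2=\frac\delta{k-1},\qquad m_4=-\frac{2+O(\zeta)}{k^2}.\tag{8}$$

Suppose first that $t\le1/4$, and put $T_r=\binom jr|m_r|$. For small $\zeta$ and $1\le r<j$, we have $D/(k-r)\le2/\sqrt k$ and $1/(k-r)\le2/k$. The recurrence then yields
$$T_{r+1}\le tT_r+t^2T_{r-1}.$$
As $T_0=1$ and $T_1\le2t$, induction gives $T_r\le(2t)^r$.

Now $\alpha_j$ and $\beta_j$ are the even and odd parts of $\sum_r\binom jrEm_r$. Using $\binom j4\ge(j/4)^4$ for $j\ge4$, we find
$$\beta_j=t\big(1+O(\zeta+t^2)\big),\qquad\alpha_j=1+\binom j2\frac\delta{k-1}-\binom j4\frac{2+O(\zeta+t^2)}{k^2}.$$
Choose $\epsilon'\in(0,1/2)$ with $(1-\epsilon')^{-3/2}\le1+\epsilon$. There are then $t_0\in(0,1/4]$ and $j_0$ such that, for $t\le t_0$ and small $\zeta$, the first inequality in (7) holds, $\beta_j\ge(1-\epsilon')t$, and
$$\alpha_j-1\le\frac{\delta t^2}2-(1-\epsilon')\frac{t^4}{12}\qquad\text{if }j\ge j_0.$$
The maximum of $\delta t/2-(1-\epsilon')t^3/12$ over $t\ge0$ is $\frac{\sqrt2}3\delta^{3/2}(1-\epsilon')^{-1/2}$. This proves the second inequality in (7) for $j\ge j_0$. For $j<j_0$ we have $\alpha_j-1\le\delta t^2/2\le j_0\delta k^{-1/2}\beta_j$, so we may take $C_\epsilon=j_0$.

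Suppose next that $t>t_0$. For $z=\pm D$,
$$\sum_{i<j}\frac{z-i}{k-i}\le\sum_{i<j}\frac{z-i}k+\frac{D^3}{k(k-D)}\le\pm t-\frac{t^2}2+C\zeta(1+t).$$
By (6), it follows that $\alpha_j\le\cosh t\cdot\exp\{-t^2/2+C\zeta(1+t)\}$. The function $(t^2/2-\log\cosh t)/(1+t)$ has a positive lower bound on $[t_0,\infty)$. Hence $\alpha_j\le1$ for small $\zeta$, and both inequalities in (7) hold. Finally, decrease $\delta_0$ so that $\theta<1$. □

Let $M$ be a positive integer, and divide $kM$ coordinates into $M$ consecutive blocks of length $k$. Fill the $l$th block with $\eta_l\xi^{(l)}$, where the $\eta_l$ are Rademacher variables, the $\xi^{(l)}$ are copies of $\xi$, and all of these are independent. Call the resulting law $\tilde\nu$.

For $K\ge2$, let $\nu$ be this law conditioned on $|S|\le K\sqrt M$, where $S=\sum_l\eta_l$. By Chebyshev's inequality the conditioning event has probability at least $1-K^{-2}$. In particular,
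$$\nu\le\tfrac43\tilde\nu.\tag{9}$$

**Lemma 2.5** *In the setting of Lemma 2.4, put $\lambda=\operatorname{artanh}\theta$ and*
$$G=(1-K^{-2})^{-1}\exp\Big\{\frac{M\lambda^2}2+K\lambda\sqrt M+4\delta\Big\}.$$
*For every $g\ge1$ there is a symmetric law $\nu_g\ge\omega\nu$ on $\{-1,1\}^{kM}$ which is WOD with coefficient $g$, where*
$$\omega=\min\Big\{1,\frac{g-e^{-1}}{G-e^{-1}}\Big\}\ge\frac12\min\Big\{1,\frac gG\Big\}.$$

*Proof* Let $J$ contain $j_l$ indices from the $l$th block, and put $T=k^{-1}\sum_l\binom{j_l}2$. We bound $R_\nu(J)$ in two ways.

On the conditioning event, $1\le e^{\lambda K\sqrt M-\lambda S}$. Also, by (7),
$$E\big[e^{-\lambda\eta_l}(\alpha_{j_l}+\eta_l\beta_{j_l})\big]=(\alpha_{j_l}-\theta\beta_{j_l})\cosh\lambda\le e^{\lambda^2/2}.$$
Multiplying over the independent blocks gives $R_\nu(J)\le G$.

For the second bound, we claim that
$$E\Big[\prod_l(1+\vartheta_l\eta_l)\,\Big|\,|S|\le K\sqrt M\Big]\le1\qquad\text{for }\vartheta\in[0,1]^M.\tag{10}$$
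The left side is affine in each $\vartheta_l$. By exchangeability, it suffices to take the first $r$ entries of $\vartheta$ equal to one and the others equal to zero. Write $S=S'+S''$, where $S'=\eta_1+\dots+\eta_r$, and put $\phi(y)=P(|y+S''|\le K\sqrt M)$. The left side of (10) is then $\phi(r)/E\phi(S')$. Symmetry and unimodality of the binomial law show that $\phi$ is even and that $\phi(y+2)\le\phi(y)$ for integers $y\ge0$. Since $|S'|\le r$ and $S'\equiv r\pmod2$, the claim follows.

From (10) and (7) we obtain $R_\nu(J)\le\prod_l\alpha_{j_l}\le e^{2\delta T}$.

Next, let $\nu_0$ have independent blocks. Each block consists of the first $k$ coordinates of a uniform sign vector with sum zero and even length $k'\in\{k,k+1\}$. Formula (6), with $D=0$ and $k'$ in place of $k$, gives $R_{\nu_0}(J)\le e^{-T/2}$.

Set $\nu_g=\omega\nu+(1-\omega)\nu_0$. If $T\ge2$, then
$$R_{\nu_g}(J)\le\omega G+(1-\omega)e^{-1}\le g.$$
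If $T\le2$, convexity in $T$ gives
$$R_{\nu_g}(J)\le\omega e^{2\delta T}+(1-\omega)e^{-T/2}\le\max\{1,\ \omega e^{4\delta}+(1-\omega)e^{-1}\}\le g,$$
because $e^{4\delta}\le G$. □

## 3 The cube-root law for quadratic forms of WOD random variables

Hsu et al. (2012) proved the following inequality, which applies in particular to independent sub-Gaussian variables.

**Theorem 3.1** *Suppose that $Ee^{\langle t,X\rangle}\le e^{\sigma^2|t|^2/2}$ for all $t\in\mathbb R^n$. Let $A$ be any matrix with $n$ columns, and put $B=A^TA$. Then, for $h>0$,*
$$P\Big(|AX|^2>\sigma^2\big(\operatorname{tr}B+2\sqrt{h\operatorname{tr}B^2}+2h\|B\|\big)\Big)\le e^{-h}.$$

If $A$ has stable rank $M$, the relative excess over $\sigma^2\|A\|_F^2$ in this theorem is at most $2\sqrt{h/M}+2h/M$. Our first main result is its counterpart for WOD variables.

**Theorem 3.2** *Let $X$ be WOD with coefficient $g$, and suppose that $Ee^{tX_i}\le e^{\sigma^2t^2/2}$ for all $i$ and all real $t$, where $\sigma>0$. Let $A\ne0$ have nonnegative entries and stable rank $M$. Then, with an absolute constant $C$,*
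$$P\big(|AX|^2\ge(1+\delta)\sigma^2\|A\|_F^2\big)\le2g\exp\Big\{-\frac{M\delta^3}{9(1+C\delta)^2}\Big\}\qquad\text{for all }\delta>0.\tag{11}$$

*Proof* Take $\sigma=1$, and let $A_l$ be the nonzero rows of $A$. Put $u_l=A_l/|A_l|$ and $\mu_l=|A_l|^2/\|A\|_F^2$. Then (1) holds and $V=|AX|^2/\|A\|_F^2$. By Lemma 2.2(i), the probability in (11) is at most $2ge^{-MI(\delta)}$, where
$$I(\delta)=(1+\delta)\sup_{a>0}\frac{\big(\cosh a-e^{a^2/(2+2\delta)}\big)_+^2}{2a^2\cosh2a}.$$
By (5), there are absolute constants $C_1$ and $\delta_1>0$ such that $I(\delta)\ge\delta^3/(9(1+C_1\delta))$ for $\delta\le\delta_1$. The ratio $I(\delta)/(1+\delta)$ is nondecreasing, so $I(\delta)\ge c\delta$ for $\delta\ge\delta_1$. These two bounds give (11). □

Thus, with probability at least $1-e^{-h}$, the relative excess is at most $C\{(h'/M)^{1/3}+h'/M\}$, where $h'=h+\log2g$.

To see that the cube root is necessary, divide $kM$ variables into consecutive blocks $J_1,\dots,J_M$ of length $k$, and consider
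$$V=\frac1M\sum_{l=1}^M\Big(\frac1{\sqrt k}\sum_{i\in J_l}X_i\Big)^2.\tag{12}$$
This is $|AX|^2$ for a nonnegative matrix with $\|A\|_F=1$ and stable rank $M$. Let $\Pi=\Pi(k,M,g,\delta)$ be the supremum of $P(V\ge1+\delta)$ over all vectors of Rademacher variables that are WOD with coefficient $g$.

**Theorem 3.3** *Let $k,M,g,\delta$ vary so that $\delta\to0$, $k\delta\to\infty$ and $M\delta^2\to\infty$. Put $H=M\delta^3/9$.*

(i) *If $H\to\infty$, then for every $\epsilon>0$, eventually,*
$$\tfrac13\min\{1,\ ge^{-(1+\epsilon)H}\}\le\Pi\le2ge^{-(1-\epsilon)H}.$$
*If in addition $\liminf(\log g)/H>1$, then $\Pi\to1$.*

(ii) *If $H\to0$, then $\Pi\to1$, even when $g=1$.*

*Proof* The upper bound in (i) follows from Theorem 3.2.

For the lower bounds, fix $\epsilon_1\in(0,1)$. Use the construction of Sect. 2.2 with $\epsilon_1$ and $(1+\epsilon_1)\delta$ in place of $\epsilon$ and $\delta$. Under $\tilde\nu$, the terms in (12) are independent, uniformly bounded, and have mean $1+(1+\epsilon_1)\delta$. Chebyshev's inequality and (9) give
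$$\nu(V<1+\delta)\le\frac C{\epsilon_1^2M\delta^2}\to0,$$
uniformly in $K\ge2$. Lemma 2.5 therefore yields $\Pi\ge(1-o(1))\omega$.

Since $k\delta\to\infty$, we have $\delta/\sqrt k=o(\delta^{3/2})$. Consequently,
$$\frac{M\lambda^2}2=\big((1+\epsilon_1)^5+o(1)\big)H.$$
If $H\to\infty$, take $K=2$. Then $\log G=((1+\epsilon_1)^5+o(1))H$, and (i) follows by choosing $\epsilon_1$ small. For its last assertion, note that $\omega=1$ once $g\ge G$.

If $H\to0$, take $K=H^{-1/4}$. Then $G\to1$, so $\omega\to1$, which proves (ii). □

*Remark 3.1* For NOD variables, Theorem 3.3 gives $\log\Pi\sim-M\delta^3/9$ when $H\to\infty$. Hence neither the cube nor the constant $9$ in (11) can be improved.

The theorem also locates the effect of the dominating coefficient. Suppose that $g\to\infty$, $\log g=o(M)$ and $k(\log g/M)^{1/3}\to\infty$, and put
$$\delta_*=(9\log g/M)^{1/3}.$$
For fixed $\epsilon\in(0,1)$, we have $\Pi\to1$ at $\delta=(1-\epsilon)\delta_*$ and $\Pi\to0$ at $\delta=(1+\epsilon)\delta_*$.

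*Remark 3.2* The phenomenon separates NOD from NA. If the Rademacher variables are NA, then so are their normalized block sums $Z_l$ (Joag-Dev and Proschan 1983). These sums are sub-Gaussian and satisfy $EZ_l^2\le1$. Each of $\sum_l(Z_l^+)^2$ and $\sum_l(Z_l^-)^2$ is a sum of monotone functions of NA variables, and so obeys Bernstein's inequality. It follows that
$$P(V\ge1+\delta)\le2e^{-cM\delta^2},\qquad0<\delta\le1.$$
In the setting of Theorem 3.3(ii), the same event thus has probability tending to zero for NA variables and can have probability tending to one for NOD variables.

*Remark 3.3* The restrictions in these results have simple causes.

- Nonnegative entries are needed. Take independent pairs with $X_{2l}=-X_{2l-1}$, which are NOD, and let $(AX)_l=X_{2l-1}-X_{2l}$. For Rademacher marginals, $|AX|^2=2\|A\|_F^2$ surely.
- There is no corresponding bound on the lower tail. For even $k$, the NOD law $\nu_0$ makes (12) vanish.
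- Some condition on $k\delta$ is needed in Theorem 3.3. Lemma 2.3 gives $\Pi\le2g\exp\{-M\delta^2/(72k)\}$, which is stronger than (11) when $k\delta$ is small.

## 4 Integrated squared error of the nearest neighbor estimator based on WOD errors

We use the design and weights of Sect. 4.2 of Wang et al. (2014). Consider the model
$$Y_{ni}=f(i/n)+\varepsilon_{ni},\qquad i=1,\dots,n,$$
where $f$ is bounded and measurable on $[0,1]$, and the errors have mean zero and common variance $\sigma^2>0$. Fix $0<\gamma<1$ and let $k=k_n=\lfloor n^\gamma\rfloor$. Let $J(x)$ index the $k$ design points nearest to $x$; ties occur for only finitely many $x$. The estimator and its integrated squared error are
$$\tilde f_n(x)=\frac1k\sum_{i\in J(x)}Y_{ni},\qquad\mathrm{ISE}_n=\int_0^1\big(\tilde f_n(x)-f(x)\big)^2dx.$$
Write $b_n=E\tilde f_n-f$. For independent errors, the mean of $\mathrm{ISE}_n$ is
$$\mathcal R_n=\|b_n\|_2^2+\frac{\sigma^2}k.$$
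The relevant rate is
$$\rho_n=\min\Big\{\Big(\frac{k\log n}n\Big)^{1/3},\ k\Big(\frac{\log n}n\Big)^{1/2}\Big\}.$$
For large $n$, the minimum is the first term if $\gamma\ge1/4$ and the second if $\gamma<1/4$.

### 4.1 The upper bound

**Theorem 4.1** *Let the errors be row-wise WOD with $g(n)=O(n^\kappa)$ for some $\kappa\ge0$. Assume one of the following conditions:*

(a) *$1/4\le\gamma<1$, and the errors are stochastically dominated by a variable $\Xi$ with $E|\Xi|^p<\infty$ for some $p>12/(1+2\gamma)$;*

(b) *$0<\gamma<1/4$, and the errors are uniformly bounded.*

*Then there is a constant $C_0$ such that*
$$\sum_{n}P\big(\mathrm{ISE}_n>(1+C_0\rho_n)\mathcal R_n\big)<\infty.\tag{13}$$
*In case* (a), *any $C_0>(18(1+\kappa))^{1/3}$ will do.*

*Proof* Take $\sigma=1$, and write $\varepsilon$ for the $n$th row of errors. The possible windows are $J_l=\{l,\dots,l+k-1\}$ for $1\le l\le n-k+1$. Let $\mu_l$ be the length of $\{x:J(x)=J_l\}$. It equals $(1+k/2)/n$ for the first window, $k/(2n)$ for the last, and $1/n$ otherwise. With $M=n/(2k)$, we therefore have
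$$\sum_{l:\,i\in J_l}\mu_l\le\frac1M\qquad\text{for every }i.\tag{14}$$
Put $u_l=k^{-1/2}\mathbf 1_{J_l}$, $B=\sum_l\mu_lu_lu_l^T$ and $V(x)=x^TBx$. By (14), the row sums of $B$ are at most $1/M$. Hence (1) holds and $|B\mathbf 1|\le2k/\sqrt n$. Also $\operatorname{tr}B=1$.

Define
$$v=\frac{\sqrt M}{\|b_n\|_2}\int_0^1b_n(x)\,k^{-1/2}\mathbf 1_{J(x)}\,dx,$$
with $v=0$ if $\|b_n\|_2=0$. The Cauchy–Schwarz inequality, (1) and (14) give $|v|\le1$ and $\max_i|v_i|\le k^{-1/2}$. Expanding the square, we get
$$\mathrm{ISE}_n-\mathcal R_n=\frac{V(\varepsilon)-1}k+\frac{2\|b_n\|_2}{\sqrt k}\cdot\frac{\langle v,\varepsilon\rangle}{\sqrt M}.\tag{15}$$
Both $1/k$ and $2\|b_n\|_2/\sqrt k$ are at most $\mathcal R_n$.

*Case (a).* Choose $C_1$ with $(18(1+\kappa))^{1/3}<C_1<C_0$. Put $\delta=C_1\rho_n$ and $L=n^{2/p}$. For large $n$,
$$\frac{M\delta^3}9=\frac{C_1^3}{18}\log n,\qquad k\delta\to\infty,\qquad L\sqrt{\delta/k}\le n^{-c}\tag{16}$$
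for some $c>0$. The last bound uses $2/p<(1+2\gamma)/6$.

Clip $\varepsilon_i$ to $[-L,L]$, and let $X_i$ be the clipped variable minus its mean. Then $X$ is WOD with coefficient $g(n)$. Since $E|\Xi|^p<\infty$,
$$\sum_nP\big(\max_i|\varepsilon_{ni}|>L\big)\le C\sum_nnP(|\Xi|>n^{2/p})<\infty.$$
The subtracted means are $O(L^{1-p})=O(n^{-3/2})$, because $p>4$. Thus $|\varepsilon-X|=O(1/n)$ outside events with summable probabilities.

We have $EX_i^2\le1$, $E|X_i|^3\le C$ and $|X_i|\le2L$. Use Taylor's formula for $|t|\le1/L$, and the bound $\log Ee^{tX_i}\le2L|t|$ otherwise. This shows that the hypothesis of Lemma 2.2 holds with
$$\psi(t)=Ct^3+2(Lt)^d$$
for any fixed integer $d\ge1$. We take $d>2/c$, with $c$ as in (16).

Let $z$ be a nonnegative vector with $|z|\le1$ and $\max_iz_i\le k^{-1/2}$. With $t=\sqrt\delta\log^2n$, Lemma 2.1 and (16) give $Ee^{\pm t\langle z,X\rangle}\le(1+o(1))g(n)$, uniformly in $z$. Hence
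$$P\Big(|\langle z,X\rangle|>\frac1{4\sqrt\delta}\Big)\le Cg(n)e^{-(\log n)^2/4}.$$
Apply this to every $u_l$ and to the positive and negative parts of $v$. Outside events with summable probabilities,
$$\max_l|\langle u_l,X\rangle|\le\frac1{2\sqrt\delta},\qquad|\langle v,X\rangle|\le\frac1{2\sqrt\delta}.\tag{17}$$

Now apply Lemma 2.2(ii) with $s^2=2\delta$. For large $n$, $\sinh a\le2\sqrt\delta$, so (17) implies the restriction on $\max_l|Z_l|$ in that lemma. By (14), $s\sum_lN_l^*u_{li}$ is $s/\sqrt k$ times a Poisson variable with mean at most $3q$. Each fixed positive integer moment of this Poisson variable is $O(q)$. Therefore, by (5) and (16),
$$\Psi\le Cnq\Big\{\Big(\frac s{\sqrt k}\Big)^3+\Big(\frac{Ls}{\sqrt k}\Big)^d\Big\}\le C\frac{M\delta^3}{\sqrt{k\delta}}+o(1)=o(\log n).$$
The probability that (17) holds and $V(X)\ge1+\delta$ is thus at most
$$2g(n)\,n^{-C_1^3/18+o(1)},$$
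which is summable.

Outside all these exceptional events, $V(\varepsilon)\le1+\delta+O(1/n)$ and
$$\frac{|\langle v,\varepsilon\rangle|}{\sqrt M}=O\Big(\frac1{\sqrt{M\delta}}\Big)=o(\delta).$$
Substitution in (15) proves (13).

*Case (b).* Apply Lemma 2.3 with $h=(\kappa+2)\log n$. Except on an event of probability $O(n^{-2})$,
$$V(\varepsilon)-1\le Ck\sqrt{\log n/n}.$$
Lemma 2.1 and Hoeffding's lemma, applied to the positive and negative parts of $v$, give $|\langle v,\varepsilon\rangle|\le C\sqrt{\log n}$ with an exceptional probability of the same order. Since $\sqrt{\log n/M}=O(\rho_n)$, (15) proves (13). □

### 4.2 Optimality of the rate

**Theorem 4.2** *Let $0<\gamma<1$, and let $F$ be a symmetric distribution with variance $\sigma^2>0$ and finite fourth moment.*

(i) *There are $c>0$ and a row-wise NOD array of errors with marginal distribution $F$ such that, for every $f$ and all large $n$,*
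$$P\Big(\mathrm{ISE}_n\ge\mathcal R_n+c\rho_n\frac{\sigma^2}k\Big)\ge n^{-1/2}.$$

(ii) *There is a row-wise NOD array of errors with marginal distribution $F$ such that, whenever $\|b_n\|_2^2=O(1/k)$,*
$$\sqrt{\frac nk}\Big(\frac{\mathrm{ISE}_n}{\mathcal R_n}-1\Big)\to+\infty\qquad\text{in probability}.$$

*Proof* Take $\sigma=1$, and let $\delta=\delta_n\to0$ be chosen below. On the first $k\lfloor n/k\rfloor$ coordinates, use the law of Lemma 2.5 with $g=1$, $\epsilon=1/2$ and $\lfloor n/k\rfloor$ blocks. Fill the remaining coordinates with independent Rademacher variables. The resulting vector $X$ is symmetric and NOD.

Let $\varrho_1,\dots,\varrho_n$ be independent of each other and of $X$, each distributed as the absolute value of a variable with law $F$. Put $\varepsilon_{ni}=X_i\varrho_i$. These errors have marginal distribution $F$. Given $X$, the probability of $\{\varepsilon_{ni}>x_i\}$ is a nondecreasing function of $X_i$. Lemma 2.1 therefore shows that the errors are NOD.

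We first estimate $V=V(\varepsilon)$ when the blocks have the unconditioned law $\tilde\nu$. Write $Z_l=\langle u_l,\varepsilon\rangle$. By (8), two distinct errors in the same full block have covariance $(E\varrho_1)^2\delta/(k-1)$. All other covariances vanish.

A window contained in the union of the full blocks has at least $k/2$ indices in one block. For such a window and large $n$,
$$EZ_l^2\ge1+(E\varrho_1)^2\delta/5.$$
The other windows have $EZ_l^2\ge1$ and total weight $O(k/n)$. Hence $EV\ge1+2c_1\delta$ for large $n$, where $c_1=(E\varrho_1)^2/12>0$.

Next, expand the fourth moment of a sum of errors within one block. There are $O(k^4)$ terms with four distinct indices, each $O(k^{-2})$ by (8). There are $O(k^3)$ terms with exactly two indices of odd multiplicity, each $O(k^{-1})$. The remaining $O(k^2)$ terms are bounded. A window meets at most two blocks, counting the leftover coordinates as one block, so $EZ_l^4\le C$.

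Moreover, $Z_l$ and $Z_{l'}$ are independent when $|l-l'|\ge3k$. For fixed $l$, the other indices $l'$ have total weight $O(k/n)$. Thus $\operatorname{Var}V\le Ck/n$. Chebyshev's inequality, (9) and Lemma 2.5 now show that our NOD errors satisfy
$$P(V\ge1+c_1\delta)\ge\omega\Big(1-\frac{Ck}{n\delta^2}\Big).\tag{18}$$
In the formula for $G$, we have
$$\lfloor n/k\rfloor\lambda^2\le C\,\frac nk\Big(\delta^3+\frac{\delta^2}k\Big).\tag{19}$$

For (i), take $K=2$ and $\delta=c_2\rho_n$. Then $n\delta^2/k\to\infty$, and (19) is at most $C(c_2^3+c_2^2)\log n$. If $c_2$ is small enough, $G\le n^{1/3}$ for large $n$. The probability in (18) is then at least $n^{-1/3}/4$.

The error vector is symmetric, the first term on the right of (15) is even in $\varepsilon$, and the second is odd. So, with probability at least $n^{-1/3}/8$, the event in (18) occurs and the second term is nonnegative. This proves (i).

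For (ii), note that $k\to\infty$ and $n/k\to\infty$. We can therefore choose $\delta$ so that $n\delta^2/k\to\infty$ while the right side of (19) tends to zero. Let $K\to\infty$ slowly enough that $G\to1$. Then the probability in (18) tends to one.

NOD variables have nonpositive covariances. Splitting $v$ into its positive and negative parts gives $E\langle v,\varepsilon\rangle^2\le2$. Since $\mathcal R_n=O(1/k)$, (15) yields, with probability tending to one,
$$\frac{\mathrm{ISE}_n}{\mathcal R_n}-1\ge c\delta-O_P\big(\sqrt{k/n}\big).$$
As $\delta\sqrt{n/k}\to\infty$, this proves (ii). □

*Remark 4.1* The condition $\|b_n\|_2^2=O(1/k)$ holds for constant $f$, and for Lipschitz $f$ when $\gamma\le2/3$. Under this condition, Theorem 4.2(i) shows that $\rho_n$ in (13) cannot be replaced by any sequence of smaller order. This is so even for NOD errors, with Gaussian marginals in case (a) and Rademacher marginals in case (b).

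For example, take Lipschitz $f$ and $k=\lfloor n^{2/3}\rfloor$. The exact worst-case order of the relative excess is $n^{-1/9}(\log n)^{1/3}$. For independent Gaussian errors, Theorem 3.1 and (15) give the bound $O(n^{-1/6}(\log n)^{1/2})$.

*Remark 4.2* For independent errors with law $F$, the quantity in Theorem 4.2(ii) is bounded in probability. This follows from (15) and $\operatorname{Var}V\le C\operatorname{tr}B^2\le C/M$. Hence a central limit theorem for $\mathrm{ISE}_n$ with the centering and scale of the independent case cannot hold for all NOD arrays. A confidence ball for $f$ whose squared radius is $\mathcal R_n(1+O(\sqrt{k/n}))$ can have coverage probability tending to zero, although every error is exactly normal and $g(n)=1$.

*Remark 4.3* We do not claim that the moment order or the constant $C_0$ in Theorem 4.1(a) is optimal. For $\gamma<1/4$ and unbounded errors, the lower bounds of Theorem 4.2 apply, but we have not proved a matching upper bound.
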